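# SURE-tuned Bridge Regression: An Elementary Proof of the Monte Carlo Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge regression can be tuned without iteration by minimizing Stein's unbiased risk estimate (SURE), as proposed by Loría and Bhadra (2022). They express SURE through two posterior moments, estimate these moments by ratios of Monte Carlo averages, and state explicit variance bounds for the ratios. The last step carries the technical difficulty. We give a short proof of it that uses no limit theorem, no delta method and no higher-moment inequality for sums. We expand the squared error once and bound its cross terms by the convexity of $x^{-2}$. The argument is valid for every Monte Carlo sample size, controls the full mean squared error, and improves the leading constant. The printed theorem needs three small corrections, which we show to be necessary. We also prove the moment and SURE formulas, so the account is self-contained.

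## 1 Introduction

Given a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, Bridge regression is based on the criterion

$$
\tfrac12\|y-X\beta\|_2^2+\tau\sum_{i=1}^p|\beta_i|^\alpha ,\qquad \tau>0 .
$$

The penalty corresponds to an exponential power prior, which is a normal scale mixture when $0<\alpha<2$ (West, 1987; Polson et al., 2014). Loría and Bhadra (2022), henceforth LB, fit the model by its posterior mean and choose the prior scale by minimizing SURE (Stein, 1981; Efron, 2004).

Their result for the regression model has three parts. Their Theorem 6 writes SURE in terms of the first two posterior moments. Their Theorem 3 writes these moments as ratios of integrals over the latent scales. Their Theorem 4 states that the corresponding ratios of averages over $J$ independent draws are asymptotically unbiased, with explicit variance bounds of order $1/J$. The first two parts are short classical calculations. The third has by far the longest proof, and it is the one we simplify.

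The ratios are self-normalized importance sampling estimators. We know of three ways to bound the moments of their error.

1. **The delta method.** For each ratio, LB bound the variance of the numerator, the variance of the denominator and their covariance, and then combine these through a central limit theorem. This controls the variance of the limiting normal law. It does not by itself control the bias or variance at any finite $J$.

2. **Bounds for bounded integrands.** Agapiou et al. (2017, Theorem 2.1) give a simple bound for every $J$. It does not apply here, because the conditional second moment of $\beta$ is unbounded in the latent scales when $p>n$.

3. **Moment inequalities for ratios.** Unbounded integrands are treated by Doukhan and Lang (2009), Agapiou et al. (2017, Theorem 2.3) and Deligiannidis et al. (2024, Theorem 2.2). The last two results rest on Hölder and Marcinkiewicz–Zygmund inequalities and require more than two moments of the integrand. They give the order $1/J$, but not the constants of LB.

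Our argument keeps the ratio intact and treats both posterior moments with one inequality. Two of its devices are borrowed. Subtracting terms that omit one variable goes back to Hoeffding (1948). Replacing weights in a denominator by their upper bound is used by Andrieu et al. (2018, Section 4) to minorize a resampling kernel. We have not found the resulting inequality, Lemma 2, in earlier work.

This paper contributes:

1. An elementary inequality for ratios with bounded weights, which needs only a second moment of the integrand.
2. A derivation from it of LB's Theorem 4, for all $n$, $p$ and $J$, with the necessary corrections and a smaller leading constant.

Section 2 states the moment formulas and the Monte Carlo bounds, and Section 3 states the SURE formula. Section 4 compares our theorem with the printed one, and Section 5 concludes. All proofs are in Appendix A, and none relies on a result of LB.

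## 2 A Latent Gaussian Framework for Bridge Regression

Fix $\alpha\in(0,2)$, $\nu>0$ and a positive definite matrix $\Sigma$. Let $L$ be positive stable, with $\mathbb E e^{-\zeta L}=\exp(-\zeta^{\alpha/2})$. Let $T$ have the polynomially tilted law proportional to $t^{-1/2}\,\mathbb P(L\in dt)$ (Devroye, 2009). The model is

$$
y\mid\beta\sim\mathcal N(X\beta,\Sigma),\qquad
\beta\mid\lambda\sim\mathcal N(0,\Lambda),\qquad
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),
\tag{1}
$$

where the $\lambda_i$ are independent copies of $\nu/T$. This is the parametrization in which LB define their estimators. The following facts are standard.

**Lemma 1.** *Under (1), the $\beta_i$ are independent with density proportional to $\exp\{-(2\nu)^{-\alpha/2}|\beta_i|^\alpha\}$. For $r\ge0$,*

$$
k_r:=\mathbb E\lambda_i^r=\nu^rK_r,\qquad
K_r:=\mathbb E T^{-r}=\frac{\Gamma(1/2)\,\Gamma((2r+1)/\alpha)}{\Gamma(r+1/2)\,\Gamma(1/\alpha)}<\infty .
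$$

Appendix A.1 gives the proof. From now on $y$ is fixed, and unconditional expectations refer to draws of $\lambda$ from its prior. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Define

$$
\Omega_\lambda=\Sigma+X\Lambda X^T,\qquad
Q_\lambda=(\Lambda^{-1}+X^T\Sigma^{-1}X)^{-1},\qquad
b=X^T\Sigma^{-1}y,
$$

$$
f_1(\lambda)=Q_\lambda b,\qquad f_2(\lambda)=Q_\lambda+f_1(\lambda)f_1(\lambda)^T,
$$

$$
d(\lambda)=\Big(\frac{\det\Sigma}{\det\Omega_\lambda}\Big)^{1/2},\qquad
w(\lambda)=d(\lambda)\,e^{-y^T\Omega_\lambda^{-1}y/2},\qquad
c_0=(2\pi)^{-n/2}(\det\Sigma)^{-1/2}.
$$

**Theorem 1** (LB, Theorem 3). *The marginal density of $y$ is $m_\nu(y)=c_0\,\mathbb Ew\in(0,\infty)$. The first two posterior moments are finite and equal*

$$
\tilde\beta:=\mathbb E[\beta\mid y]=\frac{\mathbb E[wf_1]}{\mathbb Ew},\qquad
\tilde\beta^{(2)}:=\mathbb E[\beta\beta^T\mid y]=\frac{\mathbb E[wf_2]}{\mathbb Ew}.
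$$

This follows from normal conjugacy; see Appendix A.2. Now draw independent copies $\lambda^{(1)},\dots,\lambda^{(J)}$ of $\lambda$ and put $w_j=w(\lambda^{(j)})$. The estimators of LB are

$$
\hat m=\frac{c_0}{J}\sum_j w_j,\qquad
\hat\beta=\frac{\sum_jw_jf_1(\lambda^{(j)})}{\sum_jw_j},\qquad
\hat\beta^{(2)}=\frac{\sum_jw_jf_2(\lambda^{(j)})}{\sum_jw_j}.
$$

Our main tool concerns ratios of this form in general. For $0<u\le1$ and $r\ge0$, let

$$
\rho(u,r)=\frac{u}{u+r}-\frac{ur}{(1+r)^2}\in[0,1].
$$

**Lemma 2.** *Let $(w_j,g_j)$, $j=1,\dots,J$, be i.i.d., with $0<w_j\le1$ and $g_j$ in a Euclidean space. Put $R=w_2+\dots+w_J$.*

*(a) If $\mathbb E|g_1|^2<\infty$ and $\mathbb E[w_1g_1]=0$, then*

$$
\mathbb E\left|\frac{\sum_jw_jg_j}{\sum_jw_j}\right|^2\le J\,\mathbb E\big[\rho(w_1,R)\,|g_1|^2\big].
$$

*(b) The weights satisfy*

$$
J\,\mathbb E\rho(w_1,R)\le\frac1J\Big(\frac{2}{\mathbb Ew_1}-1\Big).
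$$

The proof is in Appendix A.3. Both parts are equalities when all weights equal one.

In the Bridge model, $w$ is within a constant factor of $d$, and $d$ decreases as the scales grow. Our bounds on the integrands will increase with the scales, so the expectation in part (a) can be split into a product. Set

$$
\gamma=e^{y^T\Sigma^{-1}y/2},\qquad
\delta=\mathbb E\,d(\lambda)\in(0,1],\qquad
\kappa=\gamma^2\Big(\frac2\delta-1\Big).
$$

**Lemma 3.** *Let $f(\lambda)$ be square integrable and let $\theta=\mathbb E[wf]/\mathbb Ew$. Suppose $|f-\theta|^2\le G$, where $G$ is integrable and nondecreasing in each $\lambda_i$. Then*

$$
\mathbb E\left|\frac{\sum_jw_jf(\lambda^{(j)})}{\sum_jw_j}-\theta\right|^2\le\frac{\kappa}{J}\,\mathbb EG .
$$

Appendix A.4 gives the proof. It remains to choose $G$ for $f_1$ and for $f_2$. To match LB, we write $\|\cdot\|_2$ in the theorem. For matrices it may be read as either the Frobenius or the spectral norm, and we prove both readings. The constants are

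$$
M=\|\Sigma^{-1}\|_2^2\,\|X\|_2^2\,\|y\|_2^2,\qquad M_2=pk_1+Mpk_2,
$$

$$
C=pk_2+2Mpk_3+\tfrac12Mp(p-1)k_1k_2+M^2k_4+M^2p(p-1)k_2^2 .
$$

**Theorem 2** (LB, Theorem 4, corrected and strengthened). *For all $n,p,J\ge1$:*

1. *The estimator $\hat m$ is unbiased for $m_\nu(y)$, and*

$$
\operatorname{Var}(\hat m)<J^{-1}(2\pi)^{-n}\det(\Sigma^{-1}).
\tag{2}
$$

2. *The moment estimators satisfy*

$$
\mathbb E\|\hat\beta-\tilde\beta\|_2^2\le\frac\kappa J\Big(pk_2M+2pk_1\sqrt M\,\|\tilde\beta\|_2+\|\tilde\beta\|_2^2\Big),
\tag{3}
$$

$$
\mathbb E\|\hat\beta^{(2)}-\tilde\beta^{(2)}\|_2^2<\frac\kappa J\Big(C+2M_2\|\tilde\beta^{(2)}\|_2+\|\tilde\beta^{(2)}\|_2^2\Big).
\tag{4}
$$

3. *Both moment estimators are asymptotically unbiased as $J\to\infty$. The bounds (3) and (4) also hold with $\operatorname{Var}(\|\hat\beta\|_2)$ and $\operatorname{Var}(\|\hat\beta^{(2)}\|_2)$ on the left.*

The proof is in Appendix A.5. No rank condition on $X$ is needed.

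## 3 SURE for the Posterior Mean

Let $\Sigma=\sigma^2I$. For a differentiable fit $\tilde y=\tilde y(y)$, the criterion is

$$
\mathrm{SURE}=\|y-\tilde y\|_2^2+2\sigma^2\sum_{i=1}^n\frac{\partial\tilde y_i}{\partial y_i}.
$$

**Theorem 3** (LB, Theorem 6). *Let $y\mid\beta\sim\mathcal N(X\beta,\sigma^2I)$, let $\beta$ have any proper prior $\pi$, and let $\tilde y=\mathbb E[X\beta\mid y]$. Then*

$$
\mathrm{SURE}=\|y-\tilde y\|_2^2+2\operatorname{tr}\operatorname{Var}(X\beta\mid y).
$$

This follows from the identity of Hatsell and Nolte (1971); see also Dytso et al. (2021, Proposition 1). Appendix A.6 derives it by one differentiation, for which we claim no novelty.

Under (1), we have $\tilde y=X\tilde\beta$ and $\operatorname{Var}(X\beta\mid y)=X(\tilde\beta^{(2)}-\tilde\beta\tilde\beta^T)X^T$. So SURE depends on the posterior only through the two moments controlled by Theorem 2.

## 4 Comparison with the Original Statement

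In their Appendix A.8, LB define $C_{(\Sigma,\nu,X)}=(2\pi)^{-p/2}\,\mathbb E(\det\Omega_\lambda)^{-1/2}$. The leading factor in their second and third bounds is therefore

$$
(2\pi)^{-p}\det(\Sigma^{-1})\,e^{y^T\Sigma^{-1}y}\,C_{(\Sigma,\nu,X)}^{-2}
=\frac{\gamma^2}{\delta^2}
=\kappa+\gamma^2\Big(\frac1\delta-1\Big)^2 .
$$

This is at least $\kappa$. It is strictly larger when $X\ne0$, since then $\delta<1$. Theorem 2 thus implies their Theorem 4, apart from the following three points. At each of them the printed statement is false in general.

1. **The power of $2\pi$.** Their first bound has $(2\pi)^{-p}$ where (2) has $(2\pi)^{-n}$. Take $n=1$, $\Sigma=1$, $y=0$ and $X=(1,0,\dots,0)$. Then $J\operatorname{Var}(\hat m)$ is positive and does not depend on $p$, so the printed bound fails for large $p$. For $n\ge p$, it follows from (2).

2. **Strictness.** Their second bound is a strict inequality, but both sides vanish when $y=0$ or $X=0$. In all other cases, (3) gives it exactly as printed.

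3. **The powers of $\nu$.** Our $C$ and $M_2$ are the constants that LB compute in the course of their Appendix A.9. Their theorem prints $K_r$ in place of $k_r=\nu^rK_r$ throughout $C$ and in the second term of $M_2$. For $\nu\le1$, the printed third bound follows from (4). For larger $\nu$ it can fail. Take $n=p=1$, $\Sigma=1$, $X=y=0$, $\alpha=1/2$ and $\nu=2$. Lemma 1 gives $K_2=8.4K_1^2$. Here $\hat\beta^{(2)}$ is the plain average of the $\lambda^{(j)}$, so its variance is $4(K_2-K_1^2)/J=29.6K_1^2/J$. The printed bound is $(K_2+12K_1^2)/J=20.4K_1^2/J$.

## 5 Conclusion

The Monte Carlo guarantee behind SURE-tuned Bridge regression follows from one expansion of a square and a monotonicity argument, and it holds at every sample size. The stable law enters the bounds only through $k_1,\dots,k_4$. The same proof therefore covers any normal scale mixture with i.i.d. variances that have four finite moments.

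Like the original constant, $\kappa$ grows exponentially in $y^T\Sigma^{-1}y$. The theorem gives the rate in $J$, but it does not show that a moderate $J$ suffices in high dimensions.

## Appendix A Proofs

### A.1 Proof of Lemma 1

For $s>0$, Tonelli's theorem gives

$$
\mathbb EL^{-s}=\frac1{\Gamma(s)}\int_0^\infty\zeta^{s-1}e^{-\zeta^{\alpha/2}}d\zeta=\frac{2\,\Gamma(2s/\alpha)}{\alpha\,\Gamma(s)} .
$$

So $T$ is well defined, and $K_r=\mathbb EL^{-r-1/2}/\mathbb EL^{-1/2}$ has the stated value. The tilt $t^{-1/2}$ cancels the factor $t^{1/2}$ in the $\mathcal N(0,\nu/t)$ density. The density of $\beta_i$ is therefore proportional to $\mathbb E e^{-\beta_i^2L/(2\nu)}=\exp\{-(2\nu)^{-\alpha/2}|\beta_i|^\alpha\}$. Independence is inherited from the $\lambda_i$. ∎

### A.2 Proof of Theorem 1

By normal conjugacy, $y\mid\lambda\sim\mathcal N(0,\Omega_\lambda)$ and $\beta\mid y,\lambda\sim\mathcal N(Q_\lambda b,Q_\lambda)$. The first law has density $c_0w(\lambda)\in(0,c_0]$ at $y$. The second has moments $f_1$ and $f_2$. By Bayes' rule, the posterior of $\lambda$ has density $w/\mathbb Ew$ with respect to its prior, and averaging $f_1$ and $f_2$ gives the formulas.

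Since $0\preceq Q_\lambda\preceq\Lambda$, both $|f_1|$ and $|f_2|$ are bounded by polynomials in $\lambda$. By Lemma 1, all their moments are finite. ∎

### A.3 Proof of Lemma 2

Write $S=w_1+R$.

**(a)** For $J=1$ there is equality, so let $J\ge2$. Put $h(x)=(x+w_3+\dots+w_J)^{-2}$ and

$$
\Delta=h(w_1+w_2)-h(1+w_2)-h(w_1+1)+h(2).
$$

This expression is symmetric in $w_1$ and $w_2$. Since $h$ is convex and decreasing,

$$
0\le\Delta\le S^{-2}-(1+R)^{-2}.
$$

Each of the last three terms of $\Delta$ is bounded and omits $w_1$ or $w_2$. Its product with $\langle w_1g_1,w_2g_2\rangle$ therefore has mean zero. Using $2\langle g_1,g_2\rangle\le|g_1|^2+|g_2|^2$ and symmetry,

$$
\begin{aligned}
\mathbb E\frac{w_1w_2\langle g_1,g_2\rangle}{S^2}
&=\mathbb E\big[w_1w_2\Delta\,\langle g_1,g_2\rangle\big]
\le\mathbb E\big[w_1w_2\Delta\,|g_1|^2\big]\\
&\le\mathbb E\Big[w_1w_2\Big(\frac1{S^2}-\frac1{(1+R)^2}\Big)|g_1|^2\Big].
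\end{aligned}
$$

All these expectations are finite, because $w_1w_2\le S^2$. The same bound holds with any index $k\ge2$ in place of $2$. Expanding the square and summing over $k$,

$$
\mathbb E\left|\frac{\sum_jw_jg_j}{S}\right|^2
\le J\,\mathbb E\Big[\Big(\frac{w_1^2}{S^2}+\frac{w_1R}{S^2}-\frac{w_1R}{(1+R)^2}\Big)|g_1|^2\Big]
=J\,\mathbb E\big[\rho(w_1,R)|g_1|^2\big].
$$

**(b)** Put $c=1/(J\,\mathbb Ew_1)$. By symmetry, $1/J=\mathbb E[w_1/S]\ge\mathbb Ew_1\cdot\mathbb E[1/(1+R)]$. Hence $\mathbb E[R/(1+R)]\ge1-c$. Also $c\,\mathbb ER=1-1/J$. Applying $x^2\ge2cx-c^2$ to $x=1/(1+R)$,

$$
J\,\mathbb E\rho(w_1,R)=1-\frac1c\,\mathbb E\frac{R}{(1+R)^2}
\le1-2\,\mathbb E\frac R{1+R}+c\,\mathbb ER
\le2c-\frac1J .\qquad∎
$$

### A.4 Proof of Lemma 3

We use the Chebyshev–Harris inequality (Harris, 1960). It states that if $G$ is integrable and nondecreasing in each of several independent coordinates, and $H$ is bounded and nonincreasing in each, then

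$$
\mathbb E[GH]\le\mathbb EG\;\mathbb EH .
\tag{5}
$$

For one coordinate, this is the expectation of $(G(\lambda)-G(\lambda'))(H(\lambda)-H(\lambda'))\le0$, with $\lambda'$ an independent copy of $\lambda$. The general case follows by integrating one coordinate at a time.

The matrix $\Omega_\lambda\succeq\Sigma$ is nondecreasing in each $\lambda_i$. Hence $d$ is nonincreasing, and

$$
0<w\le d\le1,\qquad d\le\gamma w .
\tag{6}
$$

The last inequality is the pointwise form of LB's lower bound on the marginal.

The function $\rho$ is nondecreasing in $u\in(0,1]$, and $r^2\rho$ is nondecreasing in $r$. Both facts can be read from

$$
\frac{\partial\rho}{\partial u}=\frac r{(u+r)^2}-\frac r{(1+r)^2},\qquad
r^2\rho=u\cdot\frac r{u+r}\cdot\frac r{1+r}\cdot\Big(1+\frac{(1-u)r}{1+r}\Big).
$$

Put $d_j=d(\lambda^{(j)})$ and $D=d_2+\dots+d_J$. By (6), $R\le D\le\gamma R$. So for $J\ge2$,

$$
\rho(w_1,R)\le\rho(d_1,R)\le(D/R)^2\rho(d_1,D)\le\gamma^2\rho(d_1,D).
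$$

The resulting bound also holds for $J=1$, since $\rho(u,0)=1$.

Given $D$, the factor $\rho(d_1,D)$ is nonincreasing in $\lambda^{(1)}$. Apply (5) conditionally on $D$, and then Lemma 2(b) to the weights $d_j$. For every nonnegative, nondecreasing, integrable $G$, this gives

$$
J\,\mathbb E\big[\rho(w_1,R)\,G(\lambda^{(1)})\big]
\le\gamma^2J\,\mathbb E\rho(d_1,D)\;\mathbb EG
\le\frac\kappa J\,\mathbb EG .
\tag{7}
$$

Lemma 2(a) with $g_j=f(\lambda^{(j)})-\theta$ completes the proof. ∎

### A.5 Proof of Theorem 2

**Part 1.** Theorem 1 gives unbiasedness. Since $0<w\le1$, we have $\operatorname{Var}(\hat m)=c_0^2\operatorname{Var}(w)/J<c_0^2/J$.

**Part 2.** Write $Q=Q_\lambda$ and $\lambda_*=\max_i\lambda_i$. From $0\preceq Q\preceq\Lambda\preceq\lambda_*I$ and $|b|^2\le M$,

$$
|f_1|^2=b^TQ^2b\le\lambda_*\,b^T\Lambda b\le\sqrt M\,\lambda_*|\Lambda b|\le M\lambda_*^2 .
\tag{8}
$$

Apply Lemma 3 to $f_1$ with $G=(\sqrt M\lambda_*+|\tilde\beta|)^2$. Since $\mathbb E\lambda_*^r\le pk_r$, this gives (3).

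For $f_2$, use (8) and $\operatorname{tr}Q^2\le\operatorname{tr}(Q\Lambda)\le\operatorname{tr}\Lambda^2$ to get

$$
|f_2|^2=\operatorname{tr}Q^2+2f_1^TQf_1+|f_1|^4
\le\sum_i\lambda_i^2+2M\sum_i\lambda_i^3+M\sum_{i,l}b_i^2\lambda_i^2\lambda_l^2=:G_2 .
$$

The function $G_2$ is nondecreasing, and

$$
\mathbb EG_2\le pk_2+2Mpk_3+M^2\{k_4+(p-1)k_2^2\}\le C .
$$

Both $f_2$ and $\theta=\tilde\beta^{(2)}$ are positive definite, so $|f_2-\theta|^2\le G_2+|\theta|^2$. Lemma 3 bounds the mean squared error by $\kappa(C+|\theta|^2)/J$. Since $M_2|\theta|>0$, this proves (4) for the Frobenius norm.

For the spectral norm $\|\cdot\|_{\mathrm{op}}\le|\cdot|$, only the constant term $|\theta|^2$ needs a different treatment. By (5), (6) and (8),

$$
\operatorname{tr}\theta\le\frac{\mathbb E\big[d\sum_i(\lambda_i+M\lambda_i^2)\big]}{\delta/\gamma}\le\gamma M_2,
\qquad\text{so}\qquad
|\theta|^2\le\gamma M_2\|\theta\|_{\mathrm{op}} .
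$$

In Lemma 2(a), bound the contribution of $G_2$ by (7) and that of $|\theta|^2$ by Lemma 2(b). Since $\mathbb Ew\ge\delta/\gamma$ and $\gamma^2/\delta\le\kappa$,

$$
\mathbb E|\hat\beta^{(2)}-\theta|^2\le\frac{\kappa C}J+\frac{2\gamma}{J\delta}|\theta|^2\le\frac\kappa J\big(C+2M_2\|\theta\|_{\mathrm{op}}\big).
$$

As $\|\theta\|_{\mathrm{op}}>0$, (4) follows for this norm too.

**Part 3.** For any norm, any square integrable $Z$ and any constant $\theta$, both $\|\mathbb EZ-\theta\|^2$ and $\operatorname{Var}(\|Z\|)$ are at most $\mathbb E\|Z-\theta\|^2$. The first bound is Jensen's inequality. The second follows from $\operatorname{Var}(\|Z\|)\le\mathbb E(\|Z\|-\|\theta\|)^2$ and the triangle inequality. ∎

### A.6 Proof of Theorem 3

Let $\phi=\exp\{-|y-X\beta|^2/(2\sigma^2)\}$. For $y$ in a bounded set, the functions $\phi$ and $X\beta\,\phi$ and their derivatives in $y$ are bounded uniformly in $\beta$. Hence $\tilde y$ is smooth, and we may differentiate its defining equation

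$$
\int(X\beta-\tilde y)\,\phi\,d\pi=0
\tag{9}
$$

under the integral sign. This gives

$$
\sigma^2\frac{\partial\tilde y}{\partial y^T}=\mathbb E\big[(X\beta-\tilde y)(X\beta-y)^T\mid y\big]=\operatorname{Var}(X\beta\mid y).
$$

The last step uses (9) to replace $y$ by $\tilde y$ in the second factor. Taking traces proves the theorem. ∎
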